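# Decentralized Quickest Change Detection with Energy Harvesting Sensors: A Sixth-Root Law and the Value of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-Bayesian quickest change detection by $N\ge2$ energy harvesting sensors that report to a fusion centre. Each sensor decides how much energy to spend in every slot, and the Kullback–Leibler information it obtains is a strictly concave function of the mean energy spent. We determine the second-order term of the minimax delay over all energy management and fusion rules. Let $\gamma$ be the required time between false alarms, and let $n$ be the delay predicted when all random quantities are replaced by their means. Without feedback, the optimal delay is $n+(\kappa+o(1))(\log\gamma)^{1/6}$, where $\kappa>0$ is explicit and involves the first zero of the Airy function. If the fusion centre may broadcast $m$ messages during a detection, the exponent $1/6$ becomes $1/(10\cdot2^m-4)$. The lower bounds allow the fusion centre to see all data and to send messages of any length, whereas our tests need only content-free signals. The results cover infinite batteries and large finite ones.

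## I. Introduction

Networks that watch a structure or a process for an abrupt change are increasingly built from sensors that live on harvested energy. The classical theory of quickest detection [1], [2] minimizes the worst-case average delay under a false alarm constraint and takes the observations as given. A harvesting sensor has to pay for its observations from a randomly replenished battery. Dey [3] analysed the Cumulative Sum (CUSUM) test for one sensor that spends a fixed energy $E_s$ whenever it can. That paper proposed the multi-sensor problem as the next step, and remarked that the asymptotic normality of the detection time should matter there.

In this paper, we find the fundamental limit of that problem when the sensors may also manage their energy. Put $L=\log\gamma$. We show that the least possible excess over the deterministic prediction is $(\kappa+o(1))L^{1/6}$ without feedback (Theorem 1). With one, two or three broadcasts it is $L^{1/16}$, $L^{1/36}$ or $L^{1/76}$, and so on, up to powers of $\log L$ (Theorem 2). By comparison, the fixed-energy rule with $E_s$ equal to the mean harvest loses at least order $\sqrt L$.

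The reason for the sixth root is as follows. A sensor needs a reserve in order to spend evenly, but any reserve left at the alarm is wasted. The alarm time depends on the other sensors' data, so it is locally uncertain by order $\sqrt L$. Holding the battery at a level of order $y$ costs order $y^{-2}$ in information per slot. The total loss $\sqrt L/y^2+y$ is least at $y=L^{1/6}$. Most of the work lies in showing that no joint design of sensors and fusion centre can do better.

Earlier work on a single on–off sensor with a fixed battery established first-order optimality of greedy sampling [4], [5]. Sensing and quantization policies for harvesting networks were computed by dynamic programming in [6], and particular fusion rules were analysed in [7]. Without energy constraints, one-way links suffice for first-order optimality [8]. To our knowledge, no second-order converse was known for harvesting networks.

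Several of our tools have known antecedents. The cost of confining a battery or a Brownian path is studied in [9], [10]. The logarithmic transform linking such control problems to eigenvalues is classical [11], and the Airy diffusion that our battery imitates is that of [12]. Sleeping when the evidence is weak comes from [13], and stages with iterated square-root lengths occur in multistage testing [14].

## II. Decentralized Change Detection with Energy Harvesting

### A. Background on quickest change detection

Slots $1,\dots,\nu$ are pre-change and all later slots are post-change, where $\nu$ is deterministic and unknown. We write $P_\nu$ for the corresponding law, and $P_\infty$ when there is no change. As in [2], [3], an alarm time $T$ is judged by
$$SADD(T)=\sup_{\nu\ge0}E_\nu(T-\nu\mid T>\nu).$$
We treat two false alarm constraints:
$$\text{(F1)}\quad P_\infty(T\le t)\le t/\gamma\ \text{ for all }t,\qquad\qquad\text{(F2)}\quad E_\infty T\ge\gamma .$$
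The first is what an exponential run length with mean $\gamma$ provides.

### B. Sensors with adjustable energy

We describe one sensor and omit its index $i$. In slot $t$ it selects a *mode* $a_t$. It then uses energy $U_t\in[0,\bar U]$ and obtains an observation $X_t$, which includes $U_t$. In mode $a$, the observation has mutually absolutely continuous densities $f_0^a$ and $f_1^a$ before and after the change. The law of $U_t$ is the same under both.

Let $Z_t=\log(f_1^{a_t}/f_0^{a_t})(X_t)$. Let $u(a)$ be the mean of $U$, let $I(a)$ be the post-change mean of $Z$, and let $\Sigma(a)$ be the post-change covariance matrix of $(Z,U)$. There is a sleep mode with $U=Z=0$.

The harvests $H_t\ge0$ are i.i.d. and bounded, with mean $\bar H$ and positive variance. Each $H_t$ is independent of $X_t$ and of the past. The battery obeys
$$B_t=B_{t-1}+H_t-U_t-D_t\in[0,C],\qquad B_0=b,$$
where $D_t\ge0$ is energy that overflows or is discarded. A mode may be selected only if it guarantees $U_t\le B_{t-1}$.

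*Assumptions.*

- **(A1)** For some $\epsilon>0$, the post-change mean of $e^{\epsilon Z}$ is bounded over all modes.
- **(A2)** There is a concave $J$ on $[0,\bar U]$ with $I(a)\le J(u(a))$ for all $a$. Near $\bar H\in(0,\bar U)$, it is $C^2$ with $J'>0>J''$. For each $u$ near $\bar H$ there is a mode $a(u)$, measurable in $u$, with mean energy $u$ and information $J(u)$.
- **(A3)** Put $g_u(a)=J(u)+J'(u)(u(a)-u)-I(a)\ge0$. For some $K$, all $u$ near $\bar H$ and all $a$, we have $\|\Sigma(a)-\Sigma(a(u))\|\le K\sqrt{g_u(a)}$.

*Example 1.* Spending $u$ gives a Gaussian measurement of a mean shift, with information $J(u)$, where $J'>0>J''$. Here $\operatorname{Var}Z=2J(u)$, and (A3) is immediate.

*Example 2.* Take the on–off sensor of [3] with information $I_{KL}$ per sample, but let the cost $E$ of a sample be random and revealed before the decision. Let $E$ have a continuous positive density on a compact interval in $(0,\infty)$, and mean above $\bar H$. A mode is a set of accepted costs, and $a(u)$ is an interval $[0,\tau]$, with $J'(u)=I_{KL}/\tau$. If $a$ and $a(u)$ disagree with probability $p$, then $g_u(a)\ge p^2/K$ and the covariances differ by $O(p)$. Thus (A2) and (A3) hold.

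### C. The fusion centre

There are $N\ge2$ sensors, not necessarily identical. Given their modes, their harvests and observations are independent. The fusion centre sees everything and chooses $T$. At the end of a slot it may broadcast an arbitrary message, but at most $m$ times in any $L^2$ consecutive slots. (Numbers of slots are rounded up.) A sensor acts on its own past, the clock, earlier broadcasts and a common random seed.

Throughout, $N$ and $m$ are fixed, $\gamma\to\infty$, and
$$L^{1/2}\le C_i\le\infty,\qquad 0\le b_i\le\min(C_i,L^{3/4}).\tag{1}$$
Let $n$ be the solution of order $L$ of
$$n\sum_iJ_i(\bar H_i+b_i/n)=L,$$
and put $I=\sum_iJ_i(\bar H_i)$. For fixed initial charges, $n=L/I+O(1)$. We study
$$\Delta_m(\gamma)=\inf SADD(T)-n,$$
where the infimum is over all protocols satisfying (F1). If the batteries start full ($b_i=C_i$), then (F2) may be used in place of (F1). All results hold for both versions.

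### D. An energy balance for the log-likelihood ratio

Put $\ell=\log L$, and let $K$ denote a constant that may change from line to line. We write $f\lesssim g$, or $f=\tilde O(g)$, if $|f|\le\ell^Kg$. An event is *negligible* if its probability is $O(L^{-k})$ for every $k$. It is *rare* if its probability is $O(L^{-\epsilon})$ for some $\epsilon>0$.

For each sensor let $\theta=b/n$ and $u^*=\bar H+\theta$. Define
$$\lambda=J'(u^*),\qquad c=-J''(u^*),\qquad g=g_{u^*},\qquad Y_t=Z_t+\lambda(H_t-U_t).$$
Let $\sigma^2$ and $v$ be the post-change variances of $H-U$ and $Y$ in mode $a(u^*)$, and let $v_{-i}=\sum_{i'\ne i}v_{i'}$. These constants converge to their positive values at $\bar H$.

With $d=u(a)-u^*$, assumption (A2) gives
$$d^2/K\le g(a)\le K,\qquad g(a)\ge(c/2+o(1))d^2\quad\text{as }d\to0,\tag{2}$$
with equality in the last relation for the modes $a(u)$. By (A3), the variances of $H-U$ and $Y$ in mode $a$ are within $K\sqrt{g(a)}$ of $\sigma^2$ and $v$.

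Fix $\nu$, work under $Q=P_\nu(\cdot\mid T>\nu)$, and *count time from $\nu$*. Let the sensors run on after the alarm. The conditional mean of $Y^i_t$ is $\rho_i-g(a^i_t)$, where $\rho_i=J_i(u_i^*)-\lambda_i\theta_i$. Define
$$M^i_t=\sum_{k=1}^t\big(Y_k^i-\rho_i+g(a_k^i)\big),\qquad G^i_t=\sum_{k=1}^t\big(g(a^i_k)+\lambda_iD^i_k\big).$$
Thus $M^i$ is a martingale, and $G^i$ is the information lost through uneven spending and waste.

Let $M,G,\rho$ be the sums over sensors, so that $\rho\to I$. Let $S_t$ be the total log-likelihood ratio of slots $1,\dots,t$. Since $n\rho+\sum_i\lambda_ib_i=L$, the battery equation gives
$$S_t=L-\rho R_t-\Gamma_t,\tag{3}$$
where
$$R_t=n-t-M_t/\rho,\qquad \Gamma_t=\sum_i\big[G_t^i+\lambda_iB_t^i+\lambda_i(b_i-B_0^i)\big].$$
One may read $R_t$ as a forecast of the time remaining until the alarm.

By (A1) and Bernstein's inequality, outside a negligible event,
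$$|M^i_{t'}-M^i_t|\le\ell^2\sqrt{t'-t}\qquad(0\le t<t'\le L^3).\tag{4}$$
The same holds for the conditionally centred sums of $Z^i$ and of $H^i-U^i$, and we refer to all these bounds as (4).

Finally, put $e_j=10\cdot2^j-4$ and define the scales
$$x=L^{1/e_m},\qquad r_j=x^{e_{m-j}}\ \ (0\le j\le m+1),\qquad y_j=\sqrt{x\,r_{j+1}}\ \ (0\le j\le m).$$
Then $r_0=L$, $r_m=x^6$, $r_{m+1}=y_m=x$, and
$$\sqrt{r_j}=xy_j^2,\qquad y_j\ge x,\qquad\theta y_j\le Kx^{-1/2}.\tag{5}$$

## III. The Battery State at the Time of the Alarm

### A. A lower bound on the delay

For any admissible protocol there is a $\nu$ at which the batteries hold at most $b_i$ and, in the original time scale,
$$P_\infty(T\le\nu+L^2\mid T>\nu)\le L^2/\gamma .$$
Under (F1), take $\nu=0$. Under (F2), failure at every multiple of $L^2$ would give $E_\infty T<\gamma$, as in [15]. All our lower bounds use this $\nu$.

**Lemma 1.** *If $ET\le2n$, then*
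$$\rho(ET-n)\ge E\Gamma_T+E|S_T-L|-K\ell.\tag{6}$$

*Proof.* A change of measure gives
$$Q(S_T\le L-3\ell)\le e^{L-3\ell}L^2/\gamma+Q(T>L^2)\le K/L$$
and $Q(S_T<-z)\le e^{-z}$. Hence $E(L-S_T)^+\le K\ell$. Now take expectations in (3), using $EM_T=0$. ∎

In the lower bounds we may assume $ET\le n+Kx$, as otherwise there is nothing to prove. Then (3), (6) and $EM_T^2\le K\,ET$ show that, with probability tending to one,
$$\Gamma_T\le\ell x,\qquad|R_T|\le K\ell x,\qquad T\le2n.\tag{7}$$

### B. The cost of steering the battery

Define
$$\mathcal L\Psi=\frac{\sigma^2}2\Psi''-\frac{(\Psi')^2}{2c}.$$

**Lemma 2.** *Let $\Psi$ and its first three derivatives be bounded on $[0,\infty)$. Let $y=y_j$, and fix an interval of $\tilde O(\sqrt{r_j})$ slots. Outside a negligible event, all $t<t'$ in that interval satisfy*
$$G^i_{t'}-G^i_t\ge y^{-2}\sum_{k=t}^{t'-1}\big(\mathcal L\Psi(B^i_k/y)-o(1)\big)-o(x).$$

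*Proof.* In slot $k$, put $g=g(a_k)$, $d=u(a_k)-u^*$ and $\Psi^+=\Psi((B_{k-1}+H_k-U_k)/y)$. Evaluate derivatives at $B_{k-1}/y$.

The increment $H_k-U_k$ has conditional mean $-\theta-d$ and second moment $\sigma^2+O(\sqrt g+\theta^2)$. Use Taylor's formula, (5) and $K\sqrt g/y^2\le g/y+K^2/y^3$. This gives
$$g+E[\Psi^+\mid\mathcal F_{k-1}]-\Psi(B_{k-1}/y)\ge\Big(1-\frac1y\Big)g-\frac{\Psi'd}y+\frac{\sigma^2\Psi''}{2y^2}-o(y^{-2}).$$
By (2), the first two terms on the right have a nonnegative sum if $|d|\ge y^{-1/2}$. Otherwise, completing the square bounds their sum below by $-((\Psi')^2/2c+o(1))/y^2$.

Also $\Psi(B_k/y)\ge\Psi^+-\lambda D_k$ for large $y$. Now sum over $k$. The martingale that remains has $\tilde O(xy^2)$ increments of size $O(1/y)$, so it is uniformly $\tilde O(\sqrt x)$ by Azuma's inequality. ∎

### C. Asymptotic distribution of the alarm time seen by one sensor

Fix $i$ and $j$, and put $y=y_j$. Condition on the history up to a stopping time $\tau$ at which $r=\lfloor R_\tau\rfloor$ lies in $[r_j/K,Kr_j]$. Let the sensors continue as they would if no further broadcast arrived. In this *silent continuation* they are independent. Define
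$$s=\frac{\sqrt{rv_{-i}}}\rho,\qquad w=\lceil y^2x^{-1/20}\rceil,\qquad t(z)=\tau+\Big\lfloor r-\frac{M^i_{\tau+r}-M^i_\tau}{\rho}-w+sz\Big\rfloor^+ .$$
The next lemma says that sensor $i$ is, in effect, inspected at an independent Gaussian time.

**Lemma 3.** *Fix $K_1$. On an extended probability space there is a standard normal $\zeta$, independent of the trajectory of sensor $i$, with the following property. Outside a rare event, every $t\in[\tau,\tau+L^2]$ with $|R_t|\le\ell^{K_1}r_{j+1}$ and $G_t\le\ell^{K_1}x$ satisfies*
$$0\le G^i_t-G^i_{t(\zeta)}\le1,\qquad B^i_t-B^i_{t(\zeta)}=o(y).$$

*Proof.* Shift time and the martingales so that $\tau=0$ and $M_0^{i'}=0$. For $i'\neq i$, let $\tilde M^{i'}$ follow $M^{i'}$ until $G^{i'}$ has exceeded $\ell^{K_1}x$. Afterwards give it independent $\mathcal N(0,v_{i'})$ increments. It also satisfies (4). The variable
$$V=-\sum_{i'\ne i}\tilde M_r^{i'}\Big/\sqrt{rv_{-i}}$$
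is independent of sensor $i$.

Haeusler's inequality [16, Theorem 1], with sixth moments, states that martingale differences $V_k$ satisfy
$$\sup_z\Big|P\Big(\sum V_k\le z\Big)-\Phi(z)\Big|\le K\Big(\sum E|V_k|^6+E\Big|\sum E(V_k^2\mid\mathcal F_{k-1})-1\Big|^3\Big)^{1/7}.$$
For $V$, the first sum is $O(r^{-2})$. By (A3) and Cauchy–Schwarz, the total conditional variance is $1+\tilde O(\sqrt{x/r})=1+\tilde O(x^{-5/2})$. The bound is therefore $\tilde O(x^{-15/14})$.

Since $V$ has exponential tails, the quantile coupling gives a normal $\zeta$, independent of sensor $i$, with
$$E|V-\zeta|=\int|P(V\le z)-\Phi(z)|\,dz\lesssim x^{-15/14}.$$
Outside a rare event, then, $|V-\zeta|\le x^{-19/18}$, and so $s|V-\zeta|=o(w)$.

Let $t$ be as in the statement. Then $\tilde M^{i'}_t=M^{i'}_t$, and (4) gives $|t-r|\lesssim\sqrt r$. A second use of (4) gives
$$t=r-M^i_r/\rho+sV+\tilde O(r^{1/4}+r_{j+1}).$$
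By (5) the error is $\tilde O(y^2x^{-1/2})=o(w)$. Hence $0<t(\zeta)\le t\le t(\zeta)+2w$.

Given sensor $i$, each positive value of $t(\zeta)$ has probability at most $1/s$. The expected increase of $\min(G^i,\ell^{K_1}x)$ over $[t(\zeta),t(\zeta)+2w]$, on $\{t(\zeta)>0\}$, is therefore at most
$$2w\ell^{K_1}x/s\lesssim x^{-1/20}.$$
Markov's inequality gives the first claim. By that claim, (2), (4) and Cauchy–Schwarz,
$$|B^i_t-B^i_{t(\zeta)}|\le K(\ell^2\sqrt w+\theta w+1)=o(y).\qquad∎$$

We shall use the rescaled quantities
$$\hat G(z)=G^i_{t(z)}/x,\qquad\beta(z)=B^i_{t(z)}/y,\qquad\varrho=s/(xy^2).$$
By (5), $\varrho$ is bounded away from zero and infinity. Fix $\bar z$. By (4) and Lemma 2, outside a negligible event,
$$\hat G(z')-\hat G(z)\ge\varrho\int_z^{z'}\mathcal L\Psi(\beta(\cdot))-o(1)\qquad(-\bar z\le z<z'\le\bar z).\tag{8}$$

## IV. CUSUM Test with Paced Energy

### A. The pacing rule

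Let $\mathrm{Ai}$ be the Airy function, so that $\mathrm{Ai}''(z)=z\,\mathrm{Ai}(z)$. Let $a_1=-2.338\ldots$ be its largest zero. Put $A=\ell^{100}$ and
$$\Psi_*(\xi)=-c\sigma^2\log\mathrm{Ai}(a_1+\xi)+\frac1{\ell\xi},\qquad\xi>0.$$
Suppose that a predictable *floor* $F_k\ge\bar U$ and *width* $\omega_k\ge A$ satisfy
$$|F_k-F_{k-1}|\le\ell^{-20},\qquad|\omega_k^2-\omega_{k-1}^2|\le1/A.\tag{9}$$
Let $\xi_k=(B_k-F_k)/\omega_k$, and suppose $\xi_0=1$. At step $k$ the sensor uses mode $a(u_k)$, where
$$u_k=\bar H+F_{k-1}-F_k+\frac{\Psi_*'(\xi_{k-1})}{c\,\omega_{k-1}}.\tag{10}$$
Write $p_k=\Psi_*'(\xi_{k-1})^2/(2c\,\omega_{k-1}^2)$.

**Lemma 4.** *Consider (10) without overflow, under any $P_\nu$. It is negligible that $\Psi_*(\xi_k)$ exceeds $\ell^2$ within $L^3$ steps. Until it does, $\ell^{-3}\le\xi_k\le K\ell^{4/3}$, $p_k\lesssim\omega_{k-1}^{-2}$, and*
$$E[\Psi_*(\xi_k)-\Psi_*(\xi_{k-1})\mid\mathcal F_{k-1}]+p_k\le\frac{c\sigma^4}{2\omega_{k-1}^2}\big(|a_1|-\xi_{k-1}+o(1)\big),\tag{11}$$
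$$g(a(u_k))\le(1+o(1))p_k+K\ell\,(F_{k-1}-F_k-\theta)^2.\tag{12}$$

*Proof.* The range of $\xi$ follows from $\mathrm{Ai}<1$ and $\log\mathrm{Ai}(z)\sim-\frac23z^{3/2}$.

Let $P(\xi)=(\mathrm{Ai}'/\mathrm{Ai})(a_1+\xi)$. Then $P'=a_1+\xi-P^2$ and $|P|\le K(\xi^{-1}+\sqrt\xi)$. So the first three derivatives of $\Psi_*$ are $O(\ell^{11})$ on $[\ell^{-3}/2,\ell^2]$. This bounds $p_k$ and gives $u_k-u^*=O(\ell^{-20})$, and (12) follows from (2).

Write $\omega=\omega_{k-1}$. By (9),
$$\xi_k-\xi_{k-1}=\varepsilon_k/\omega+O(\ell^2/(A\omega^2)),$$
where $\varepsilon_k$ is bounded, with conditional mean $-\Psi_*'/(c\omega)$ and second moment $\sigma^2+O(\ell^{-20})$. By Taylor's formula, the left side of (11) is $\omega^{-2}(\mathcal L\Psi_*+o(1))$. Direct calculation gives
$$\mathcal L\Psi_*=\frac{c\sigma^4}2(|a_1|-\xi)+\frac{\sigma^2(1-\xi P)}{\ell\xi^3}-\frac1{2c\ell^2\xi^4}.$$
Since $\mathrm{Ai}''(a_1)=0$, we have $|1-\xi P|\le K\xi^2$. The last two terms therefore sum to at most $K\ell^{-2/3}$, which proves (11).

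When $\Psi_*$ exceeds a large constant, $|\Psi_*'|$ is large. By (11), the increment of $\Psi_*$ then has mean at most $-p_k/2$, and its size is at most $K\sqrt{p_k}=o(1)$. For a small fixed $\epsilon$, the process $e^{\epsilon\Psi_*(\xi_k)}$ thus has nonpositive drift there and bounded drift elsewhere. The probability of exceeding $\ell^2$ is at most $KL^3e^{-\epsilon\ell^2}$. ∎

### B. The protocol

*Fusion centre.* It computes the window-limited CUSUM statistic and a forecast,
$$W_t=\max_{t-L^2\le t'\le t}(S_t-S_{t'}),\qquad\hat R_t=\Big(L-W_t-\sum_i\lambda_iB_t^i\Big)\Big/\rho .$$
Here $S_t-S_{t'}$ is the log-likelihood ratio of the slots in $(t',t]$, which does not depend on the time origin. The alarm is raised when $W_t\ge h=L+3\ell$.

A content-free signal is broadcast at time $t$ if, for some $1\le j\le m$, we have $\hat R_t\le r_j$ while $\hat R>r_j$ throughout the preceding $L^2$ slots. This respects the feedback budget.

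By Markov's inequality for likelihood ratios,
$$P_\infty(W_t\ge h\mid\mathcal F_{t-L^2})\le L^2e^{-h}=1/(\gamma L).\tag{13}$$
So (F1) and (F2) both hold for large $L$.

*Sensors.* Each sensor alternates between charging and making an *attempt*. To charge, it sleeps for at least one slot, until its battery reaches
$$b^*=\bar U+(b-\ell^3A)^++A=b+\tilde O(1),$$
and then discards the excess.

An attempt starts in stage $0$ and moves to the next stage at each signal. Put $\hat r_0=n$, $\hat r_j=r_j$ for $j\ge1$, and $d_j=\lfloor\hat r_j-\ell^3\sqrt{\hat r_j}\rfloor$. At age $k$ within stage $j$, the sensor applies (10) with
$$\omega_k^2=\min\Big\{A^2+\frac kA,\ \frac LA,\ A^2y_j^2+\frac{(d_j-k)^+}A\Big\},\qquad F_k=\bar U+\Big(b^{(j)}\big(1-\tfrac k{d_j}\big)-\ell^3\omega_k\Big)^+.$$
Here $b^{(0)}=b$, and for $j\ge1$ the value $b^{(j)}$ is chosen to make $\xi_0=1$. From age $d_j$ onwards, $F_k=\bar U$ and $\omega_k=Ay_j$.

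An attempt ends when one of the following happens:

1. After $k$ slots, its own log-likelihood ratio is at most $kJ(\bar H)/2-A$.
2. It has lasted $L\ell$ slots.
3. The pacing rule breaks down: $\Psi_*>\ell^2$, the battery overflows, or (9) or $\xi_0=1$ cannot be met.

In stage $0$, condition (9) holds, and $F_k+\ell^2\omega_k\le C$ by (1). A breakdown in that stage is therefore negligible.

*Refinement when $m=0$.* Let $\varphi$ be the standard normal density and $\bar\Phi=1-\Phi$. With $s$ and $\varrho$ as in Section III-C for $\tau=0$, put
$$\mu=\frac{\varrho c\sigma^4}2,\qquad\eta_*(z)=\Big(\frac{\mu\bar\Phi(z)}{\lambda\varphi(z)}\Big)^{1/3}.$$
Let $\eta$ be $\eta_*$ clipped to $[1/A,A]$. Since $(\log\eta_*)'=(z-\varphi/\bar\Phi)/3$, the Lipschitz constant of $\eta$ is $\tilde O(1)$.

At age $d_0$ the sensor computes the sum $\hat M$ of $Y-\rho_i+g(a)$ over its attempt. It sets $\hat k=n-\hat M/\rho$, clipped to $n\pm\ell^{5/2}\sqrt n$. From then on it uses the width
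$$\omega_k=x\,\eta\big((k-\hat k)/s\big).\tag{14}$$
This equals $Ax$ at $k=d_0$ and satisfies (9).

### C. Average detection delay

**Lemma 5.** *For this protocol, uniformly in $\nu$, there is an event $\mathcal E$ with $Q$-negligible complement on which $T\le2n$ and $|R_T|+G_T+\sum_iB^i_T\lesssim x$. Moreover,*
$$\rho(ET-n)\le\sum_iE[G_T^i+\lambda_iB_T^i;\,\mathcal E]+\tilde O(1).\tag{15}$$

*Proof. Step 1: conditioning.* In this step time is not shifted. Let $q_k=P_\infty(T>4kL^2)$ and $q_{-1}=1$. By (13), $q_k-q_{k+1}\le q_{k-1}/4$, so induction gives $q_{k+1}\ge q_k/2$. Hence
$$P_\infty(T>\nu)\ge\tfrac14P_\infty(T>\nu-4L^2).$$
An event that is negligible given any history up to $(\nu-4L^2)^+$ is thus $Q$-negligible. Steps 2 and 3 hold outside such events.

*Step 2: the state near the change.* Whatever the starting state, the current attempt and the following charge end within $2L\ell$ slots. A later pre-change attempt survives $k$ slots with probability at most $e^{A-kJ(\bar H)/2}$. So it and the next charge last $\tilde O(1)$ slots. Pre-change log-likelihood ratios over intervals are at most $\ell^2$. Consequently, in the last $L^2$ slots before the change, $B^i=b_i+\tilde O(1)$, $\hat R=n+\tilde O(1)$, and no signal is sent.

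After the change, $Z$ has mean at least $3J(\bar H)/4$ during an attempt. By (4), the margin in condition 1 falls by at most $K\ell^4<A$, and it exceeds its earlier value from $K\ell^4$ slots onwards. So each sensor starts, at a time $\tilde O(1)$ before or after the change, an attempt that condition 1 never ends.

Since $e^{-S_t}$ is a martingale, $\inf_{t\ge0}S_t\ge-\ell^2$. Hence, for $0\le t\le2n$, we have $0\le W_t-S_t\le\ell^2$ and, by (3),
$$\hat R_t=R_t+G_t/\rho+\tilde O(1).\tag{16}$$

*Step 3: the stages.* We show by induction that stage $j$ starts with $G\lesssim x$ and $R=\hat r_j+\tilde O(x)$. For $j\ge1$ we also show that it starts with $\bar U+A\le B^i\lesssim y_{j-1}$, which makes a breakdown negligible. Step 2 gives the case $j=0$.

We first bound the loss up to age $d_j$, using (12) and $\sum_{k\le d_j}\omega_k^{-2}\lesssim1$. For $j\ge1$,
$$\sum_{k\le d_j}(F_{k-1}-F_k-\theta)^2\lesssim y_{j-1}^2/r_j+\theta^2r_j+1\lesssim x .$$
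For $j=0$ this sum is $\tilde O(1)$. Indeed, while the floor exceeds $\bar U$, we have $F_{k-1}-F_k-\theta\lesssim\theta/\sqrt L+1/\omega_k$. In the other slots this difference is $\tilde O(\theta+1/\omega_k)$, and $\theta(d_0-k)\lesssim y_0+\sqrt{d_0-k}$. If $\theta>0$, there are $\tilde O(\theta^{-2})$ such slots by (5).

After age $d_j$, the loss is $\tilde O(y_j^{-2})$ per slot. Thus $G\lesssim x$ up to age $d_j^+=\lceil\hat r_j+\ell^3\sqrt{\hat r_j}\rceil$, as long as the stage lasts. By (4) and (16), at age $k\le d_j^+$,
$$\hat R=\hat r_j-k+O(\ell^2\sqrt{r_j}).$$
So $\hat R>r_{j+1}$ up to age $d_j$, whereas $\hat R$ would be below $-\sqrt{r_j}$ at age $d_j^+$.

If $j<m$, the next signal therefore arrives between these two ages. At that time $\hat R=r_{j+1}+\tilde O(1)$ and $B^i=\bar U+Ay_j\xi^i$, which completes the induction.

If $j=m$, then $B^i\lesssim x$ between these ages, so $W$ reaches $h$ there. It cannot do so earlier, because $\hat R>0$ until then. Hence $S_T=L+\tilde O(1)$, and (3) gives $R_T\lesssim x$. This defines $\mathcal E$.

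*Step 4: expectations.* From any post-change state, the next $L^2$ slots contain a signal-free stretch of $3L\ell$ slots. Outside a negligible event, sensor 1 completes a whole attempt of $L\ell$ slots within it. In that attempt it gains at least $L\ell J_1(\bar H_1)/2-A$, while each other sensor loses at most $\ell^2$. So the alarm occurs within $L^2$ slots with probability at least $1/2$, and
$$E(T-2n)^+\le2L^2Q(T>2n)=o(1).$$
Finally, $E(T\wedge2n)-n=-ER_{T\wedge2n}$ and $ER^2_{T\wedge2n}\le KL^2$. Applying (3) on $\mathcal E$ and Cauchy–Schwarz on its complement gives (15). ∎

## V. Performance Analysis when $m=0$

Here $y=x=L^{1/6}$, and we use Section III-C with $\tau=0$. Define
$$\chi=\int_{-\infty}^\infty\varphi(z)^{2/3}\,\bar\Phi(z)^{1/3}\,dz,\qquad\kappa_i=|a_1|\,\chi\,(\mu_i\lambda_i^2)^{1/3}.$$
We show that the least possible information loss of sensor $i$ is $(\kappa_i+o(1))x$.

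### A. Lower bound for all protocols

Given $q>0$ and a small $\epsilon>0$, put $\xi=\beta(q/\mu)^{1/3}$ and
$$\Psi(\beta)=-c\sigma^2\log\big[\mathrm{Ai}(a_1+\epsilon+\xi)+\epsilon^2\big].$$
This function satisfies the conditions of Lemma 2. With $\pi=\mathrm{Ai}/(\mathrm{Ai}+\epsilon^2)\in(0,1)$, the Airy equation gives
$$\varrho\mathcal L\Psi(\beta)+q\beta=(\mu q^2)^{1/3}\big[(|a_1|-\epsilon)\pi+\xi(1-\pi)\big].$$
The bracket is at least $|a_1|-K\epsilon$. This is clear if $\xi\ge|a_1|-\epsilon$. Otherwise $\mathrm{Ai}\ge\epsilon/K$, so $\pi\ge1-K\epsilon$.

Because $\mathcal L\Psi$ is bounded, the same lower bound holds with $q(\beta\wedge\Lambda)$ in place of $q\beta$, for a large constant $\Lambda$. Now (8) yields
$$\hat G(z')-\hat G(z)+q\int_z^{z'}(\beta\wedge\Lambda)\ge(z'-z)(\mu q^2)^{1/3}(|a_1|-K\epsilon)-o(1).\tag{17}$$

Partition $[-\bar z,\bar z]$ into cells $[z_k,z_{k+1}]$. On each cell apply (17) with
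$$q=\lambda\min_{[z_k,z_{k+1}]}\varphi\,\big/\,\bar\Phi(z_{k+1}).$$
Multiply by $\bar\Phi(z_{k+1})$ and sum. The right sides form a Riemann sum that approximates $\kappa_i$. For the left sides, since $\hat G$ is nonnegative and nondecreasing,
$$\int\varphi\,(\hat G\wedge\Lambda)\ge\min\Big\{\Lambda\bar\Phi(\bar z),\ \sum_k\bar\Phi(z_{k+1})\big(\hat G(z_{k+1})-\hat G(z_k)\big)\Big\}.$$
Given $\delta>0$, choose $\bar z$ large, the partition fine, $\epsilon$ small, and then $\Lambda$ large. Outside a negligible event we obtain
$$\int\varphi\,\big[\hat G\wedge\Lambda+\lambda(\beta\wedge\Lambda)\big]\ge\kappa_i-\delta .$$

By (7), Lemma 3 applies at $t=T$ with probability tending to one. The integrand in brackets is bounded and $\zeta$ is independent of sensor $i$. Hence
$$E[G^i_T+\lambda_iB^i_T]\ge(\kappa_i-\delta-o(1))x.$$
As $\delta$ is arbitrary, Lemma 1 gives $\rho\Delta_0\ge(\sum_i\kappa_i-o(1))x$.

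### B. Delay of the paced CUSUM test

We work outside a negligible event. By the proof of Lemma 5, sensor $i$ runs a single attempt from time $\tilde O(1)$ to time $2n$, and $G^i\lesssim1$ at age $d_0$. Let $t(z_0)$ be the slot of that age. Then $-z_0$ is of order $\ell^3$.

Any pre-change part of the attempt contributes $\tilde O(1)$ to $\hat M$. So (4) gives $\hat M-M^i_{\lfloor n\rfloor}\lesssim L^{1/4}$, and the argument of $\eta$ in (14) at slot $t(z)$ is $z+O(L^{-1/6})$. For $z_0\le z\le\ell$, it follows that
$$\omega/x=\eta(z)+\tilde O(L^{-1/6}),\qquad\xi=\beta(z)/\eta(z)+\tilde O(L^{-1/6}).$$

Sum (11) from $t(z_0)$ to $t(z)$. The boundary terms are $O(\ell^2)$. The martingale has $\tilde O(x^3)$ increments of size $\tilde O(1/x)$, so it is $\tilde O(\sqrt x)$. Therefore, uniformly in $z\in[z_0,\ell]$,
$$\frac1x\sum p_k\le\mu\int_{z_0}^z\Big(\frac{|a_1|+o(1)}{\eta^2}-\frac\beta{\eta^3}\Big)+o(1).$$
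By (12) and $\theta^2\sqrt L=O(1)$, we have $\hat G(z)\le(1+o(1))x^{-1}\sum p_k+o(1)$. Integrate against $\varphi$ and exchange the order of integration. Since $\bar\Phi(\ell)$ is smaller than every power of $1/L$,
$$\int_{z_0}^\ell\varphi\,(\hat G+\lambda\beta)\le(1+o(1))\int_{z_0}^\ell\Big[\frac{\mu(|a_1|+o(1))\bar\Phi}{\eta^2}+\beta\Big(\lambda\varphi-\frac{\mu\bar\Phi}{\eta^3}\Big)\Big]+o(1).$$

Where $\eta=\eta_*$, the coefficient of $\beta$ vanishes and the first term integrates to $\kappa_i+o(1)$. Where $\eta=A$, we have $\varphi\le KA^{-3}$ and $\beta\le\ell^2A$, so the contribution is $O(\ell^5/A^2)$. The lower clipping level is not reached for $z\le\ell$. Thus the left side is at most $\kappa_i+o(1)$.

This is a property of the trajectory of sensor $i$, which is independent of $\zeta$. On $\mathcal E$, Lemma 3 applies at $t=T$. Since $G^i_T+B^i_T\lesssim x$ there, rare events contribute $o(x)$. Hence
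$$E[G_T^i+\lambda_iB_T^i;\mathcal E]\le(\kappa_i+o(1))x,$$
and (15) matches the lower bound. Since $\varrho_i\to(v_{-i}/I^3)^{1/2}$ and $\rho\to I$, we have proved the following result.

**Theorem 1.** *Consider $N\ge2$ energy harvesting sensors satisfying (A1)–(A3) and (1), without feedback. Impose (F1), or impose (F2) with initially full batteries. As $\gamma\to\infty$,*
$$\inf SADD=n+(\kappa+o(1))(\log\gamma)^{1/6},\qquad\kappa=\frac{|a_1|\,\chi}{I^{3/2}}\sum_{i=1}^N\Big(\frac{\lambda_i^2c_i\sigma_i^4}2\Big)^{1/3}v_{-i}^{1/6},$$
*where all constants are evaluated at the mean harvests. The protocol of Section IV attains this delay.*

*Remark.* In Example 1, let the initial charges be fixed, and let each sensor spend $E_s=\bar H$ whenever it can and sleep otherwise. Under (F1), every stopping rule then has excess delay at least $\sqrt L/K$ at $\nu=0$, even for $N=1$.

To see this, note that each sleeping slot adds a positive constant to $G$. So $|\sum_{t\le T}(H_t-\bar H)|\le K(\Gamma_T+1)$. If the excess were at most $o(\sqrt L)$, then (3) and (6) would make this sum $o(\sqrt L)$ and give $T/n\to1$, both in probability. This contradicts Anscombe's central limit theorem. In particular, the expansion in [3, Theorem 1] does not hold in its boundary case $\bar H=E_s$.

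## VI. Performance Analysis when $m\ge1$

Lemma 5 already gives $\Delta_m\le\ell^Kx$. For the converse, we show that $m$ broadcasts must leave one of $m+1$ time scales unserved.

Take any protocol for which (7) holds. Define
$$\tau_0=0,\qquad\tau_j=\inf\{t:R_t\le r_j\}\ \ (1\le j\le m),\qquad\tau_{m+1}=T.$$
By (4) and (7), with probability tending to one these times increase, and
$$R_{\tau_j}=r_j+\tilde O(1),\qquad T-\tau_j\le2r_j\qquad(1\le j\le m).$$
At most $m$ broadcasts occur in $(0,T]$. So at least one of the events
$$\mathcal S_j=\{\text{no broadcast in }(\tau_j,\tau_{j+1}]\},\qquad0\le j\le m,$$
occurs.

Fix a sensor $i$ and a small $\delta>0$, and suppose that $\Gamma_T\le\delta x$. We claim that
$$B^i_{\tau_{j+1}}\le y_j/2 .$$
For $j=m$ this follows from $\lambda_iB_T^i\le\delta x$. For $j<m$, apply (2), (4) and Cauchy–Schwarz between $\tau_{j+1}$ and $T$:
$$B^i_{\tau_{j+1}}\le K\big(\delta x+\sqrt{\delta xr_{j+1}}+\theta r_{j+1}+\ell^2\sqrt{r_{j+1}}\big)\le(K\sqrt\delta+o(1))\,y_j .$$

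On $\mathcal S_j$, the network agrees up to $\tau_{j+1}$ with its silent continuation from $\tau_j$. We do not condition on $\mathcal S_j$, so the sensors remain independent in that continuation. Lemma 3 at $t=\tau_{j+1}$ gives
$$Q(\mathcal S_j,\ \Gamma_T\le\delta x)\le Q\big(\hat G(\zeta)\le\delta,\ \beta(\zeta)\le1\big)+o(1),\tag{18}$$
where the right side refers to the continuation.

Now take $\Psi(\beta)=\frac12c\sigma^2e^{-\beta}$, for which $\mathcal L\Psi\ge\frac18c\sigma^4e^{-\beta}$. Because $\hat G$ is nonnegative and nondecreasing, (8) shows that the set
$$\{|z|\le\bar z:\ \hat G(z)\le\delta,\ \beta(z)\le1\}$$
has Lebesgue measure at most $K\delta+o(1)$, with $K$ independent of $\bar z$ and $\delta$. By the independence of $\zeta$, the right side of (18) is at most $K\delta+2\bar\Phi(\bar z)+o(1)$.

Sum over $j$, and choose $\delta$ small and $\bar z$ large. This gives $Q(\Gamma_T\le\delta x)\le1/2$ for large $L$, so $E\Gamma_T\ge\delta x/2$. Together with Lemma 1, this proves the following result.

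**Theorem 2.** *In the setting of Theorem 1, allow $m\ge1$ broadcasts in any $(\log\gamma)^2$ consecutive slots. There is a constant $K$ such that, for all large $\gamma$,*
$$K^{-1}(\log\gamma)^{\frac1{10\cdot2^m-4}}\ \le\ \inf SADD-n\ \le\ (\log\gamma)^{\frac1{10\cdot2^m-4}}(\log\log\gamma)^K .$$
*The lower bound holds for arbitrary messages. The upper bound is attained with content-free signals.*

*Remark.* Since $m$ is arbitrary, unrestricted feedback gives an excess of at most $(\log\gamma)^{o(1)}$. The sixth-root term of Theorem 1 is therefore the price of having no feedback. Lorden's delay dominates SADD, so both lower bounds also hold under Lorden's criterion.

## VII. Numerical Results

We evaluate the constant in Theorem 1; no simulation is involved. Quadrature gives $\chi\approx1.222$ and $|a_1|\chi\approx2.857$.

Consider $N$ identical sensors observing a Gaussian mean shift of $0.5$. Spending $u$ mJ gives noise variance $\frac12+\frac1{4u}$, so $J(u)=u/(4u+2)$. At $u=0.5$ this is the example of [3]. Let the harvest be uniform on $[0,1]$ mJ. Then
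$$I=\frac N8,\qquad\lambda=\frac18,\qquad c=\frac14,\qquad\sigma^2=\frac1{12},\qquad v=\frac14+\frac1{768}.$$
With infinite batteries, fixed initial charges and no feedback,
$$\inf SADD=\frac{8\log\gamma}N+(\kappa+o(1))(\log\gamma)^{1/6},\qquad\kappa\approx1.22\,\frac{(N-1)^{1/6}}{\sqrt N}.$$
This statement is asymptotic. The logarithmic margins in Section IV were chosen for ease of proof and would need tuning at practical values of $\gamma$.

## VIII. Conclusions

We determined the second-order minimax delay of a network of energy harvesting sensors. Without feedback, the best balance between uneven spending and energy left at the alarm costs $(\kappa+o(1))(\log\gamma)^{1/6}$ slots. With $m$ broadcasts the exponent is $1/(10\cdot2^m-4)$, and only the timing of the broadcasts is needed to attain it. Exact constants for $m\ge1$, matching upper bounds under Lorden's criterion, smaller batteries and harvests correlated across sensors are not covered here.
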